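\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\SO}{\operatorname{SO}(3)}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}

\title{An Energy Proof of Semi-Global Exponential Attitude Tracking on $\SO$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Lee, Chang and Eun. A rigid body with known inertia and no disturbance can track a smooth reference exponentially from every initial attitude, with a torque that is continuous in time, if the initial angular velocity error is below a bound that grows with the proportional gain. The original proof rests on a Lyapunov function with a cross term. Here the same closed loop is written as a time-invariant damped pendulum, and only its energy and its linearization are used. The shift of the reference is then handled by the triangle inequality. With the same controller and the same initial states, the proof yields every rate below that of the linearization, capped by the decay rate of the shift when a shift is used. The multiplicative constant is obtained by compactness and does not depend on the shift.
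\end{abstract}

\section{Introduction}

No continuous state feedback can make an attitude of a rigid body globally asymptotically stable~\cite{BB}. Smooth controllers therefore leave out some initial states, and hybrid controllers recover those states by allowing the torque to jump~\cite{MT,Lee15}.

Lee, Chang and Eun~\cite{LCE} found a third option. When the initial error is large, their controller follows a shifted reference, which starts near the body and decays to the true reference. Whether to shift is decided once, at the initial time, so the torque never jumps. Their main result~\cite[Theorem III.8 and Corollary III.9]{LCE} is that, without disturbances, the tracking error converges exponentially from a set of initial states that contains every attitude.

Their proof uses five lemmas. A cross term is added to the energy, the attitude error vector is differentiated in closed form, and a norm bound for the resulting matrix is taken from~\cite{LLM}. The modified energy and its derivative are compared with three quadratic forms, and a further chain of estimates passes from the shifted reference to the true one. Cross terms are the customary route to exponential estimates in this subject, from~\cite{BM,LLM,Lee15} to recent work such as~\cite{Nak}.

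Another line of work uses the energy alone, following Koditschek~\cite{Kod}. Maithripala, Berg and Dayawansa~\cite{MBD} reduce tracking on a Lie group to the stabilization of an error system. Welde and Kumar~\cite{WK} design autonomous error dynamics on homogeneous spaces, and obtain almost global asymptotic and local exponential convergence. Closest to the present setting, Invernizzi, Lovera and Zaccarian~\cite[Remark 2]{ILZ} observe that a torque of the form used in~\cite{LCE} gives an autonomous closed loop. The theorem of~\cite{LCE} requires, in addition, a specified rate and a single constant over a specified set of initial states.

The aim here is to prove that theorem in full along this second line. Since the error dynamics are autonomous, loss of energy on a compact set gives uniform convergence, and the linear part then gives the rate. No strict Lyapunov function has to be built. For the shift, the key is to measure all distances in the energy norm. In that norm the hypothesis says that the body starts closer to the shifted reference than to the true one, and two triangle inequalities finish the proof.

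The controller, the shift, the energy identity and the estimate of the region of attraction are due to~\cite{LCE}. The autonomous form is the one noted in~\cite{ILZ}. The two steps in the proof of Theorem~\ref{thm:A} are versions of classical arguments, namely the Krasovskii--LaSalle principle and stability by linearization~\cite{Kha}. What is offered here is their combination into a shorter proof, the treatment of the shift, and the resulting stronger estimates. Every step is proved below from elementary facts on matrices and differential equations. The adaptive extension in~\cite[Section IV]{LCE} is not treated.

Section~\ref{sec:PF} fixes the notation and the model. Section~\ref{sec:ATC} contains the whole proof, and Section~\ref{sec:NE} compares the rates.

\section{Problem Formulation}\label{sec:PF}

\subsection{Mathematical Preliminaries}

Vectors and matrices carry the Euclidean inner product $\langle B,C\rangle=\tr(B^TC)$ and its norm $\|\cdot\|$, which is submultiplicative and unchanged under multiplication by a rotation. For $v\in\R^3$, the skew-symmetric matrix $\hat v$ is defined by $\hat vw=v\times w$, and $\vee$ inverts the hat map. Recall that $\langle\hat v,\hat w\rangle=2\langle v,w\rangle$, and that $R\hat vR^T=\widehat{Rv}$ for $R\in\SO$.

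For $B\in\R^{3\times3}$, put $\psi(B)=\frac12(B-B^T)^\vee$. Since taking the skew-symmetric part is an orthogonal projection,
\begin{equation}\label{eq:psi}
\tr(B\hat v)=-2\langle\psi(B),v\rangle,\qquad \sqrt2\,\|\psi(B)\|\le\|B\|.
\end{equation}
Every $Q\in\SO$ can be written as
\[
Q=\exp(\theta\hat u)=I+\sin\theta\,\hat u+(1-\cos\theta)\hat u^2
\]
with $\|u\|=1$ and $\theta\in[0,\pi]$, and then
\begin{equation}\label{eq:angle}
\|Q-I\|^2=6-2\tr Q=8\sin^2\tfrac\theta2,\quad \|\psi(Q)\|=\sin\theta.
\end{equation}

We also use Gronwall's inequality: if $f,g\ge0$ are continuous and $f(t)\le b+\int_0^tgf$ for all $t\ge0$, with $b$ constant, then $f(t)\le b\exp\int_0^tg$.

\subsection{Attitude Dynamics and Control Objective}

The state $x=(R,\Omega)\in\SO\times\R^3$ of a body with inertia matrix $\MI$, control torque $\tau$ and no disturbance obeys
\[
\dot R=R\hat\Omega,\qquad \MI\dot\Omega=(\MI\Omega)\times\Omega+\tau.
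\]
A \emph{reference} is a smooth curve $x_d=(R_d,\Omega_d)$ in $\SO\times\R^3$ with $\dot R_d=R_d\hat\Omega_d$. No bound on $\Omega_d$ is assumed. The goal is exponential decay of the errors $E_R=R-R_d$ and $e_\Omega=\Omega-\Omega_d$.

Throughout, the gains $k_R,k_\Omega>0$ and a number $a\in(0,1)$ are fixed. Define the \emph{energy norm} on $\R^{3\times3}\times\R^3$ and the error energy by
\[
|(B,v)|^2=\frac{k_R}{4}\|B\|^2+\frac12\|v\|^2,\qquad V_0=|x-x_d|^2.
\]
Let $-\lambda_*<0$ be the largest real part of a root of $s^2+k_\Omega s+k_R$.

\section{Attitude Tracking Controls}\label{sec:ATC}

\subsection{Almost Global Tracking Strategy}

With $e_R=\psi(R_d^TR)$, the smooth controller of~\cite{LCE} is
\begin{multline}\label{eq:tau}
\tau[x_d]=-(\MI\Omega)\times\Omega\\
+\MI(-k_Re_R-k_\Omega e_\Omega+\Omega\times\Omega_d+\dot\Omega_d).
\end{multline}
The reference drops out of the closed loop once the errors are rotated by $R_d$. Set
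\[
Q=RR_d^T,\qquad \omega=R_de_\Omega,
\]
so that $\|Q-I\|=\|E_R\|$, $\|\omega\|=\|e_\Omega\|$ and $\psi(Q)=R_de_R$.

\begin{lemma}\label{lem:pend}
Under the control $\tau[x_d]$,
\begin{equation}\label{eq:pend}
\dot Q=Q\hat\omega,\qquad \dot\omega=-k_R\psi(Q)-k_\Omega\omega,
\end{equation}
and $\dot V_0=-k_\Omega\|\omega\|^2$.
\end{lemma}

\begin{proof}
First, $\dot Q=R\hat e_\Omega R_d^T=Q\hat\omega$. Next,
\[
\dot e_\Omega=-k_Re_R-k_\Omega e_\Omega+e_\Omega\times\Omega_d,
\]
so the cross products cancel in $\dot\omega=R_d(\Omega_d\times e_\Omega+\dot e_\Omega)$. Finally, $V_0=\frac{k_R}2(3-\tr Q)+\frac12\|\omega\|^2$, and \eqref{eq:psi} gives $\dot V_0=\langle k_R\psi(Q)+\dot\omega,\omega\rangle=-k_\Omega\|\omega\|^2$.
\end{proof}

\begin{theorem}\label{thm:A}
For each $\lambda\in(0,\lambda_*)$ there is a constant $c$, depending only on $k_R,k_\Omega,a,\lambda$, such that under the control $\tau[x_d]$ every trajectory with $V_0(0)\le2ak_R$ satisfies
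\begin{equation}\label{eq:A}
|x(t)-x_d(t)|\le c\,|x(0)-x_d(0)|\,e^{-\lambda t},\qquad t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
The set $\K=\{(Q,\omega):V_0\le2ak_R\}$ is compact. By Lemma~\ref{lem:pend}, solutions that start in $\K$ stay there and exist for all $t\ge0$. On $\K$ we have $\sin^2\frac\theta2\le a$, so \eqref{eq:angle} gives
\begin{equation}\label{eq:equiv}
(1-a)\|Q-I\|^2\le2\|\psi(Q)\|^2\le\|Q-I\|^2.
\end{equation}

\emph{Step 1: $V_0(t)\to0$ uniformly on $\K$.} The loss $V_0(0)-V_0(1)$ depends continuously on the initial state. If it vanishes, then $\omega=0$ on $[0,1]$, so $\psi(Q)=0$ by \eqref{eq:pend} and $Q=I$ by \eqref{eq:equiv}. Hence, for $0<\eta\le2ak_R$, the loss has a positive minimum $\delta$ on the compact set $\{\eta\le V_0\le2ak_R\}$. As \eqref{eq:pend} is autonomous, every unit of time begun in this set costs at least $\delta$. Thus $V_0(t)<\eta$ for all $t\ge\lceil2ak_R/\delta\rceil$.

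\emph{Step 2: the linear part gives the rate.} Let $z=(\psi(Q),\omega)\in\R^6$. Writing $\dot Q=\hat\omega+(Q-I)\hat\omega$, we get
\[
\dot z=Az+\begin{bmatrix}\psi((Q-I)\hat\omega)\\0\end{bmatrix},\quad
A=\begin{bmatrix}0&I\\-k_RI&-k_\Omega I\end{bmatrix}.
\]
By \eqref{eq:psi}, the remainder has norm at most $\|Q-I\|\|z\|$. The eigenvalues of $A$ are the roots of $s^2+k_\Omega s+k_R$, so we may fix $\nu\in(\lambda,\lambda_*)$ and $M$ with $\|e^{At}\|\le Me^{-\nu t}$ for $t\ge0$. By variation of constants, $f(t)=e^{\nu t}\|z(t)\|$ satisfies
\[
f(t)\le M\|z(0)\|+\int_0^tM\|Q(s)-I\|\,f(s)\,ds.
\]
Step 1 provides a time $T$, the same for all of $\K$, after which $M\|Q-I\|\le\nu-\lambda$. At all times $\|Q-I\|\le3$. Gronwall's inequality therefore yields
\[
\|z(t)\|\le Me^{3MT}\|z(0)\|e^{-\lambda t}.
\]
By \eqref{eq:equiv}, $\|z\|$ and $|x-x_d|$ are within fixed positive factors of each other on $\K$, and \eqref{eq:A} follows.
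\end{proof}

\subsection{Global Tracking Strategy}

Write $R(0)R_d(0)^T=\exp(\theta_0\hat u)$ with $\|u\|=1$ and $\theta_0\in[0,\pi]$. For any $\theta_{b_0}\in[0,\theta_0]$ and $\gamma>0$, put $\theta_b(t)=\theta_{b_0}e^{-\gamma t/2}$ and
\[
\tilde R_d=\exp(\theta_b\hat u)R_d,\qquad
\tilde\Omega_d=\Omega_d+\dot\theta_b\tilde R_d^Tu.
\]
The derivative of $\tilde R_d$ is $\dot\theta_b\hat u\tilde R_d+\tilde R_d\hat\Omega_d=\tilde R_d\hat{\tilde\Omega}_d$, so $\tilde x_d=(\tilde R_d,\tilde\Omega_d)$ is a reference. It is the shifted reference of~\cite{LCE}, where $u$ is written $U_0e_3$. Let $\tilde V_0=|x-\tilde x_d|^2$. The global controller of~\cite{LCE} is
\begin{equation}\label{eq:global}
\tau=\begin{cases}
\tau[x_d]&\text{if }V_0(0)\le2ak_R,\\
\tau[\tilde x_d]&\text{if }V_0(0)>2ak_R.
\end{cases}
\end{equation}
Along each trajectory it is a smooth function of time.

\begin{theorem}\label{thm:B}
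Let $\lambda$ and $c$ be as in Theorem~\ref{thm:A}. If $\tilde V_0(0)\le2ak_R<V_0(0)$, then under the control \eqref{eq:global}, for all $t\ge0$,
\[
|x(t)-x_d(t)|\le(c+\pi)\,|x(0)-x_d(0)|\,e^{-\min\{\lambda,\gamma/2\}t}.
\]
\end{theorem}

\begin{proof}
Put $r=|x(0)-x_d(0)|$ and $D=|\tilde x_d-x_d|$. The hypothesis gives $|x(0)-\tilde x_d(0)|\le r$, and hence $D(0)\le2r$. By \eqref{eq:angle},
\[
D^2=2k_R\sin^2\tfrac{\theta_b}2+\tfrac18\gamma^2\theta_b^2.
\]
Since $\frac\theta\pi\le\sin\frac\theta2\le\frac\theta2$ on $[0,\pi]$, we have $\frac2\pi\kappa\theta_b\le D\le\kappa\theta_b$ with $\kappa=(\frac12k_R+\frac18\gamma^2)^{1/2}$. So $D(t)\le\frac\pi2D(0)e^{-\gamma t/2}$. Applying Theorem~\ref{thm:A} to the reference $\tilde x_d$,
\[
|x-x_d|\le|x-\tilde x_d|+D\le cre^{-\lambda t}+\pi re^{-\gamma t/2}.\qedhere
\]
\end{proof}

The stability analysis is now complete. The statement in~\cite{LCE} names a particular rate, which we check is among those obtained. It is defined by choosing
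\begin{equation}\label{eq:mu}
0<\mu<\frac{4(1-a)k_Rk_\Omega}{4(1-a)k_R+k_\Omega^2}
\end{equation}
and setting $\sigma=\lambda_{\min}(W_3)/\lambda_{\max}(W_2)$, the ratio of extreme eigenvalues of
\[
W_3=\begin{bmatrix}\frac{(1-a)\mu k_R}2&-\frac{\mu k_\Omega}{2\sqrt2}\\-\frac{\mu k_\Omega}{2\sqrt2}&k_\Omega-\mu\end{bmatrix},\quad
W_2=\begin{bmatrix}\frac{k_R}4&\frac\mu{2\sqrt2}\\\frac\mu{2\sqrt2}&\frac12\end{bmatrix}.
\]
Condition \eqref{eq:mu} says that $\det W_3>0$, and so $\sigma>0$.

\begin{corollary}[Theorem III.8 of Lee, Chang and Eun]\label{cor:main}
Assume \eqref{eq:mu}. There is a constant $c'$, depending only on $k_R,k_\Omega,a,\mu$, such that under the control \eqref{eq:global}, for all $t\ge0$,
\[
\|E_R(t)\|+\|e_\Omega(t)\|\le c'(\|E_R(0)\|+\|e_\Omega(0)\|)e^{-\rho t/2}
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $V_0(0)\le2ak_R$, with $\rho=\sigma$;
\item[(ii)] $\tilde V_0(0)\le2ak_R<V_0(0)$, with $\rho=\min\{\sigma,\gamma\}$.
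\end{itemize}
In particular, $(E_R,e_\Omega)=(0,0)$ is exponentially stable.
\end{corollary}

\begin{proof}
The norms $\|B\|+\|v\|$ and $|(B,v)|$ are equivalent. By Theorems~\ref{thm:A} and~\ref{thm:B}, it thus suffices to show $\sigma/2<\lambda_*$. The definition of $\sigma$ gives
\begin{equation}\label{eq:test}
\sigma\,y^TW_2y\le y^TW_3y\qquad\text{for all }y\in\R^2.
\end{equation}
The two coordinate vectors give $\sigma<2\mu$ and $\sigma\le2(k_\Omega-\mu)$, so $\sigma<k_\Omega$. The vector $(\sqrt2k_\Omega,k_R)$ gives $\frac12\sigma k_Rk_\Omega^2<k_\Omega k_R^2$. Hence $\sigma/2<\min\{k_\Omega/2,\,k_R/k_\Omega\}$. If the roots of $s^2+k_\Omega s+k_R$ are not real, then $\lambda_*=k_\Omega/2$. Otherwise $\lambda_*(k_\Omega-\lambda_*)=k_R$, and $\lambda_*>k_R/k_\Omega$.
\end{proof}

The region of attraction follows by the same substitution as in~\cite[Corollary III.9]{LCE}. Fix $\epsilon\in(0,1)$ and choose the shift so that
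\begin{equation}\label{eq:shift}
\begin{gathered}
1-\cos(\theta_0-\theta_{b_0})\le2\epsilon a,\\
\beta:=2\sqrt{ak_R(1-\epsilon)}-\tfrac\gamma2\theta_{b_0}>0.
\end{gathered}
\end{equation}
This is possible for every $R(0)$, by taking $\theta_{b_0}$ close to $\theta_0$ and $\gamma$ small.

\begin{corollary}\label{cor:ROA}
Assume \eqref{eq:mu} and \eqref{eq:shift}. Then case (i) or case (ii) of Corollary~\ref{cor:main} holds whenever
\[
\|e_\Omega(0)\|^2<2k_R(2a-1+\cos\theta_0)\quad\text{or}\quad\|e_\Omega(0)\|<\beta.
\]
These initial states include every attitude. Moreover, $\beta\to\infty$ uniformly in $R(0)$ as $k_R\to\infty$ with $a,\epsilon,\gamma$ fixed.
\end{corollary}

\begin{proof}
By \eqref{eq:angle}, the first condition is $V_0(0)<2ak_R$. Under the second,
\begin{align*}
\tilde V_0(0)&\le k_R(1-\cos(\theta_0-\theta_{b_0}))+\tfrac12\left(\beta+\tfrac\gamma2\theta_{b_0}\right)^2\\
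&\le2\epsilon ak_R+2(1-\epsilon)ak_R=2ak_R.
\end{align*}
The last two claims hold because $\beta>0$ and $\theta_{b_0}\le\pi$.
\end{proof}

\section{Convergence Rates and a Numerical Example}\label{sec:NE}

Nothing in this section is needed for the results above.

\subsection{Convergence Rates}

Estimate \eqref{eq:A} fails for every $\lambda>\lambda_*$. Indeed, $z$ is a smooth chart near the equilibrium, in which the linearization is $\dot z=Az$. Dividing \eqref{eq:A} by $\|z(0)\|$ and letting $z(0)\to0$ along rays would make $e^{\lambda t}\|e^{At}\|$ bounded, whereas $A$ has an eigenvalue with real part $-\lambda_*$.

The constants $c$ and $c'$ do not depend on the reference or on the shift, while the constant in the proof of~\cite[Theorem III.8]{LCE} grows with $\gamma$. On the other hand, they are not explicit. The statement in~\cite{LCE} also asserts only that a constant exists, although one can be computed from its proof.

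The preparatory result~\cite[Theorem III.5]{LCE} makes one assertion not covered above: if \eqref{eq:mu} holds and $V_0(0)\le2ak_R$, then the function $V=V_0+\mu\langle e_R,e_\Omega\rangle$ obeys $V(t)\le V(0)e^{-\sigma t}$. For completeness, here is their computation in the variables of Lemma~\ref{lem:pend}. Let $p=\psi(Q)$ and $y=(\|E_R\|,\|e_\Omega\|)$. Then $V=V_0+\mu\langle p,\omega\rangle$ and $\|\dot p\|\le\|\dot Q\|/\sqrt2=\|\omega\|$. By \eqref{eq:pend}, \eqref{eq:equiv} and \eqref{eq:test},
\begin{align*}
\dot V&\le-(k_\Omega-\mu)\|\omega\|^2-\mu k_R\|p\|^2+\mu k_\Omega\|p\|\|\omega\|\\
&\le-y^TW_3y\le-\sigma y^TW_2y\le-\sigma V,
\end{align*}
which gives the assertion.

\subsection{Numerical Example}

The example in~\cite[Section V-A]{LCE} has $k_R=9$, $k_\Omega=4.2$, $a=\epsilon=0.9$ and $\theta_0=0.999\pi$. The tuning rules there give $\mu\approx0.641$, $\theta_{b_0}\approx0.899$ and $\gamma\approx3.60$, so the rate guaranteed in~\cite{LCE} is $\sigma/2\approx0.007$. For these gains $\lambda_*=2.1$, and Theorem~\ref{thm:B} guarantees the rate $\gamma/2\approx1.80$. This compares exponents only, and not the constants in front of them.

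\section{Conclusions}

The disturbance-free tracking theorem of Lee, Chang and Eun follows from the energy and the linearization of a damped pendulum on $\SO$, together with the triangle inequality in the energy norm. The cross term and its weight $\mu$ are not needed for stability. The exponent is governed by the two gains and the decay of the shift, and the level $a$ enters the estimate only through the constant. The adaptive controllers of~\cite{LCE} contain $\mu$ in their update law, and the present argument does not address them.

\end{document}
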